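\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Backup Planning for Finitely Many Missions\\ with a Horizon-Independent Number of Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies how many backup plans a vehicle needs when it does not know which of $m+1$ missions it will have to complete. The dynamics are deterministic but otherwise arbitrary, and the mission costs lie in $[0,1]$. The mission is fixed but hidden. Evidence about it arrives through finite-valued measurements that may depend on the inputs and are conditionally independent given the mission and the inputs. An optimal policy can use a number of trajectories that is exponential in the horizon $N$. We prove that every policy can be replaced, at an additive loss $\eps$ in expected cost, by one that changes its plan at most $K=(m\log(2m/\eps))^{O(1)}/\eps$ times and uses at most $e^{K}$ trajectories. Neither bound depends on the horizon, the dynamics, the constraints, or the sensor. For fixed $m$, the order of $K$ is optimal in both bounds up to logarithmic factors, already for a single integrator with two destinations. In backup plan constrained model predictive control, the evidence is one abort announcement at a uniformly distributed time. For this case and arbitrary nonnegative costs, an explicit grid reduces the $mN(N-1)/2$ virtual inputs to $O(mN/\eps)$ within a factor $1+\eps$ in cost. This order is optimal for $1/N\le\eps\le1/100$.
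\end{abstract}

\section{Introduction}\label{sec:intro}
The need to divert an aircraft often becomes clear only gradually. An oil pressure reading drifts, or the reports from the destination get worse, and each new piece of evidence changes the best compromise between continuing and staying close to an alternate airport. A plan that answers every possible sequence of evidence is a tree of trajectories whose size is exponential in the horizon. An onboard planner can optimize only a small tree. It therefore matters how much a small tree loses.

Kim et al.~\cite{kim} and Tao et al.~\cite{tao} formulated backup plan constrained model predictive control (MPC) for such mission uncertainty. Each of $m+1$ missions assigns its own cost to the whole trajectory, and a weight vector balances the costs. Because the abort time is unknown, a virtual horizon toward each alternative leaves the primary trajectory at every step. The problem then has $mN(N-1)/2$ virtual inputs, and its quadratic growth is reported in \cite{tao}. Even at this size, the vehicle receives only one piece of evidence and changes its plan only once.

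Contingency MPC \cite{alsterda} and branch MPC \cite{chen} also optimize trees of trajectories; see the review \cite{zheng}. Their branching times are fixed by design, tuned in experiments \cite{racp}, or estimated online \cite{bouzidi}. Reachability methods certify that backups remain available \cite{lishkova,scramppi}, which is a different question from the cost of using few of them. Error bounds for reduced scenario trees rely on regularity of the problem, such as convexity and Lipschitz costs \cite{pflug} or linear-quadratic structure \cite{shin}. Such regularity is lost with obstacles or with a cost that records success or failure.

The closest results in form are the block-adaptive policies of stochastic combinatorial optimization \cite{bgk,flx}, which are near-optimal decision trees of bounded size. They concern a state that moves in one direction, such as the load of a knapsack. A belief about the mission moves back and forth. The natural remedy is to replan whenever the belief has moved by $\delta$. Lipschitz continuity then bounds the loss by order $\delta$ per replanning, but there are order $\delta^{-2}$ replannings, so this argument gives no useful bound.

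We show that a small tree suffices without any regularity. Suppose that the dynamics are deterministic, the costs lie in $[0,1]$, and the measurements are finite-valued and conditionally independent given the fixed mission and the inputs. Theorem~\ref{thm:main} states that $K=(m\log(2m/\eps))^{O(1)}/\eps$ replannings and $e^K$ trajectories achieve an additive loss $\eps$. The sensor may depend on the trajectory, so active information gathering is included. Theorem~\ref{thm:lower} shows that $K$ must be at least of order $1/\eps$, and at least of order $m$, in both bounds. To our knowledge, no horizon-independent bound was known in this generality. For the model of \cite{tao}, Theorem~\ref{thm:abort} gives an explicit formulation of size linear in $N$ with a multiplicative guarantee.

The proof keeps a reserve of evidence. The reserve is spent to simulate the next measurements in advance, which fixes the next stretch of the trajectory, and the real measurements along that stretch refill it. Comparing decision problems by simulating measurements goes back to Blackwell \cite{blackwell} and, in sequential form, to Greenshtein \cite{greenshtein}. That a few observations among many can be spared cheaply is a theme of Le Cam \cite{lecam} and Mammen \cite{mammen}. We count epochs by the determinant doubling used for linear bandits \cite{aps}. The grid in Theorem~\ref{thm:abort} is Birg\'e's grid for monotone densities \cite{birge}.

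Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:policy} constructs the replanning rule. Section~\ref{sec:proof} proves its near-optimality. Section~\ref{sec:abort} treats the single abort, and Section~\ref{sec:examples} gives the examples behind the lower bounds.

\section{Backup Planning Problem Formulation}\label{sec:problem}
Consider a system with a given initial state,
\[
\mathbf{x}_{k+1}=f(\mathbf{x}_k,\mathbf{u}_k),\qquad \mathbf{x}_k\in\mathbb{X},\quad \mathbf{u}_k\in\mathbb{U}.
\]
A \emph{trajectory} is a sequence of $N$ inputs that respects the constraints. The prefixes of trajectories are the nodes of a rooted tree, and the trajectories are its leaves. We use nothing else about $f$, $\mathbb{X}$, or $\mathbb{U}$. The letters $C$ and $c$ denote positive absolute constants.

\subsection{Missions and Measurements}
The required mission $\theta\in\{0,\dots,m\}$, where $m\ge1$, is hidden and equals $i$ with probability $\alpha^i$. After applying $\mathbf{u}_{k-1}$, the vehicle receives a measurement $y_k$.

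\begin{assumption}\label{as:cost}
Each mission $i$ assigns a cost $J^i\in[0,1]$ to every trajectory. The vehicle pays $J^\theta$.
\end{assumption}

\begin{assumption}\label{as:sensor}
The measurements take values in a finite set. Given $\theta=i$ and all earlier inputs and measurements, the measurement received on arrival at a node $w$ has a law $P^i_w$ that depends only on $i$ and $w$.
\end{assumption}

Bounded costs satisfy Assumption~\ref{as:cost} after rescaling. If $J^i$ indicates a failure to complete mission $i$, then the expected cost is the probability of failing the required mission. No bound below depends on the number of measurement values. The dynamics may also depend on $\theta$, provided that the set of admissible input sequences does not, because the state is then a function of $\theta$ and the node.

\subsection{Policies, Plans, and Trajectory Trees}
A \emph{policy} chooses each input from the earlier measurements. We regard it as holding a \emph{plan}, which is a trajectory through the current node. It follows the plan, and after any measurement it may \emph{replan}, that is, replace the plan by another one. A bound on the number of replannings is understood to hold for every measurement sequence.

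A policy uses finitely many trajectories. To improve on a given policy we keep only these, so the tree is finite from now on. Randomized policies are mixtures of deterministic ones and have no advantage.

The problem of \cite{tao} is a special case. Under mission $0$, let all measurements be $0$. Under mission $i\ge1$, let $y_k=i$ with probability $1/(N-k)$ and $y_k=0$ otherwise, independently for $1\le k\le N-1$. The first nonzero measurement then reveals the mission at a uniformly distributed time, and one replanning is enough.

\subsection{Weight Vectors and Value Functions}
Fix a set $I$ of $n$ missions. We write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|$ for the Euclidean norm, and $\circ$ for the coordinatewise product. Exponentials and logarithms of vectors are coordinatewise. For a weight vector $b\in\RR^I_{\ge0}$, the cost of a policy is the sum over $i$ of $b_i$ times its expected payment under mission $i$.

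Let $\CC$ consist of the minima of finitely many functions $b\mapsto b^\top a$ with $a\in[0,1]^I$. These functions are concave, positively homogeneous, nondecreasing, and $1$-Lipschitz for $|\cdot|$. We allow each leaf $w$ to carry any $G_w\in\CC$: on arrival, the policy selects one of the vectors $a$ that define $G_w$ and pays $a_\theta$.

For each node $w$ other than the root, put
\[
\bar P_w=\frac1n\sum_{i\in I}P^i_w,\qquad
\ell_w=\big(P^i_w/\bar P_w\big)_{i\in I},\qquad
\zeta_w=\ell_w-\mathbf{1},\qquad
\iota_w=\EE\|\zeta_w\|^2 .
\]
Expectations of $\ell_w$ and $\zeta_w$ are taken under $\bar P_w$, independently for different nodes. Thus $\EE\zeta_w=0$, the coordinates of $\ell_w$ sum to $n$, and $\iota_w\le n^2$. We call $\iota_w$ the \emph{information} at $w$. The optimal cost $V_v\in\CC$ from a node $v$ equals $G_v$ at a leaf and otherwise satisfies
\begin{equation}\label{eq:bellman}
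V_v=\min_{w\text{ child of }v}T_wV_w,\qquad T_wg(b)=\EE\,g(b\circ\ell_w).
\end{equation}

All operators below act on continuous, positively homogeneous functions, with the norm $\sup_{b\ne0}|g(b)|/|b|$. Each is an integral of operators of the form $g(b)\mapsto g(b\circ d)$. \emph{They therefore commute.} An operator is positive if it preserves pointwise inequalities.

Any measurement with densities $p^i$ defines the positive operator $Tg(b)=\int g\big((b_ip^i(y))_i\big)\,dy$, in agreement with \eqref{eq:bellman}. Functions in $\CC$ are superadditive. Hence, if a second measurement is produced from the first by random processing, its operator $T'$ satisfies
\begin{equation}\label{eq:blackwell}
Tg\le T'g\le g\qquad(g\in\CC).
\end{equation}

\section{Event-Triggered Replanning Algorithm}\label{sec:policy}
Let $n\ge2$ and $0<\eps\le1/2$, and set
\[
L=\lceil C_0\,n\log(2n/\eps)\rceil,\qquad \sigma=\eps/L^4 .
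\]
We take the absolute constant $C_0$ so large that $n\log(1/\sigma)\le L/10$ and that $L$ exceeds the absolute thresholds needed below. In particular, $n\le L/10$ and $2^{-L}\le\sigma^{13}$. Until the end of the proof of Theorem~\ref{thm:phase}, we assume that
\begin{equation}\label{eq:budget}
\sum_{w}\iota_w\le L^2\quad\text{along every path from the root.}
\end{equation}

Let $\phi(s)=1/(\pi\cosh s)$, which is a probability density on $\RR$. A vector $r\in\RR^I$ with entries in $[-1/2,1/2]$ defines an artificial measurement whose density under mission $i$ is proportional to $e^{r_is}\phi(s)$. Denote its operator by $\Phi_r$. A \emph{reserve} is a list $r_1,\dots,r_q$ of such vectors. We associate with it
\[
B=\Phi_{r_1}\cdots\Phi_{r_q},\qquad \Gamma=[r_1\ \cdots\ r_q],\qquad M=\Gamma\Gamma^\top,\qquad \|x\|_M^2=x^\top M^{-1}x .
\]
The vehicle never receives these artificial measurements. The reserve only sets the scale on which a real measurement counts as surprising.

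\begin{algo}[Marking the tree]\label{al:mark}
Start the first epoch at the root, with the reserve $\sigma e_1,\dots,\sigma e_n$, where $e_i$ are the coordinate vectors. Repeat Steps 1--3 until all paths are exhausted.
\begin{enumerate}
\item Below the node at which the epoch starts, use the current $M$ to define
\[
s_w=\EE\min\{1,\|\zeta_w\|_M^2\},\qquad h_w=s_w+\iota_w/\sigma .
\]
\item Cut each path into consecutive \emph{units}. A unit ends as soon as it has $\sum\iota_w\ge\sigma$ or $\sum s_w\ge L^4$, or at a leaf. It is \emph{light} if $\sum\iota_w<\sigma$ and $\sum s_w\ge L^4$. Group the units into \emph{blocks}, ending a block after each light unit and at a leaf.
\item Choose an index $j\le\lceil1/\sigma\rceil$ for this epoch, the same on all paths. Call the $j$th block \emph{withheld}, and end the epoch with it. If it ends with a light unit, append a vector $r$ to the reserve on that path.
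\item The parent of the first node of a withheld block is its \emph{entry}, and its last node is its \emph{exit}. Mark all entries, exits, and leaves as \emph{checkpoints}. Going down each path, also mark a node outside the withheld blocks if the sum of $h_w$ since the last checkpoint or the root, including this node, exceeds $L^{-5}$.
\item The remaining non-root nodes outside the withheld blocks are \emph{ordinary}. A measurement at an ordinary node is \emph{quiet} if
\[
\|\zeta_w\|_M\le1/L\quad\text{and}\quad\|\zeta_w\|^2\le\sigma/L .
\]
\end{enumerate}
\end{algo}

The index $j$ and the vector $r$ in Step 3 are supplied by Lemmas~\ref{lem:skip} and~\ref{lem:grow}. Note that $M\succeq\sigma^2\mathrm{Id}$ throughout.

A policy is \emph{event-triggered} if it replans only at checkpoints and after measurements at ordinary nodes that are not quiet. When it replans, it may use all past measurements, including those of the withheld blocks. Let $W_v\in\CC$ be the optimal cost of event-triggered policies that select a plan at $v$.

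\section{Near-Optimality of Small Trajectory Trees}\label{sec:proof}
We compare event-triggered policies with unrestricted policies that are denied the withheld measurements. Lemma~\ref{lem:skip} shows that this denial costs little. Lemma~\ref{lem:grow} turns each withheld block into a larger reserve. Lemma~\ref{lem:divide} shows that the reserve can stand in for quiet measurements. Together they give Theorem~\ref{thm:phase}. We then bound the number of trajectories and remove condition \eqref{eq:budget}.

\begin{lemma}\label{lem:skip}
Assume \eqref{eq:budget}, and fix $b$ and an epoch. For some $j\le\lceil1/\sigma\rceil$, deleting the measurements of the $j$th block on every path increases the optimal cost at the root by at most $7L^2\sigma|b|$. This also holds when measurements of earlier epochs have already been deleted.
\end{lemma}

\begin{proof}
A deleted measurement can be regarded as a constant one, and this preserves \eqref{eq:budget}. Take an optimal policy. Without the measurements of block $j$, we can still run it by feeding it samples from $\bar P_w$ at the nodes of that block.

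Fix a mission $i$. Let $P$ and $Q_j$ be the laws of the sequence fed to the policy without and with this substitution, and let $F\in[0,1]$ be the payment. Given the past before block $j$, let $p$ and $p'$ be the two conditional laws of the measurements in the block. Put $\kappa_j=\sum(\sqrt p-\sqrt{p'})^2$, which is zero if the path has already ended. This squared Hellinger distance is at most the relative entropy of $p$ with respect to $p'$. The relative entropy of $P^i_w$ with respect to $\bar P_w$ is at most $\EE\zeta_{w,i}^2\le\iota_w$. The chain rule and \eqref{eq:budget} give
\[
\sum_j\EE_P\kappa_j\le L^2 .
\]

Call an outcome of the block good if $p>0$ and $p'\le4p$, and bad otherwise. Put $Y_j=(p'/p-1)\mathbf{1}_{\rm good}$. On bad outcomes $(\sqrt p-\sqrt{p'})^2\ge p'/4$, and on good ones $(\sqrt{p'/p}+1)^2\le9$. Therefore
\[
p'({\rm bad})\le4\kappa_j,\qquad
\EE_P[Y_j^2\mid{\rm past}]\le9\kappa_j,\qquad
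\EE_P[Y_j\mid{\rm past}]=p({\rm bad})-p'({\rm bad})\le0 .
\]
The laws $P$ and $Q_j$ have the same transition probabilities outside the block, so
\[
\EE_{Q_j}F-\EE_PF\le\EE_P[FY_j]+4\,\EE_P\kappa_j .
\]
The variables $Y_j-\EE_P[Y_j\mid{\rm past}]$ are martingale differences, and each is at least $Y_j$. By the Cauchy--Schwarz inequality, $\EE_P[F\sum_jY_j]\le3L$. Hence $\sum_j(\EE_{Q_j}F-\EE_PF)\le7L^2$. Multiply by $b_i$, sum over $i$, and choose the best $j$.
\end{proof}

\begin{lemma}\label{lem:grow}
Let $T$ be the product of the operators $T_w$ along a block that ends with a light unit. There is $r\in\RR^I$ with $\|r\|^2\le\sigma$ and $\|r\|_M\ge1$ such that
\[
Tg(b)\le\Phi_rg(b)+C\sigma|b|\qquad(g\in\CC).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:blackwell}, we may discard all measurements outside the light unit. Sums and products below run over that unit.

Since $\sum s_w\ge L^4$, some row $a^\top$ of $M^{-1/2}$ satisfies $\sum\EE\min\{1,X_w^2\}\ge L^3$, where $X_w=a^\top\zeta_w$. The variance of $\sum\min\{1,X_w^2\}$ is at most its mean, so $\sum X_w^2\ge L^3/2$ with probability at least $1/2$. The $X_w$ are independent and centered. Symmetrization and Khintchine's inequality give
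\[
\EE\Big|\sum X_w\Big|\ge\frac1{2\sqrt3}\,\EE\Big(\sum X_w^2\Big)^{1/2}\ge\frac{L^{3/2}}{10}.
\]

Let $\ell$ be the coordinatewise product of the $\ell_w$, and put $t_i=\sum\EE\zeta_{w,i}^2$, so that $\sum_it_i<\sigma$. Expanding the product into orthogonal terms gives
\[
\EE\|\ell-\mathbf 1\|^2\le\sum_i(e^{t_i}-1)\le2\sigma,\qquad
\EE\Big\|\ell-\mathbf 1-\sum\zeta_w\Big\|^2\le\sum_i(e^{t_i}-1-t_i)\le\sigma^2 .
\]
Let $\psi$ be the sign of $\sum X_w$, and define $r=\EE[\psi(\ell-\mathbf 1)]/(2L)$. The first bound gives $\|r\|^2\le\sigma$. The second bound and $\|a\|\le1/\sigma$ give
\[
\|r\|_M\ge a^\top r\ge\frac{L^{3/2}/10-1}{2L}\ge1 .
\]

Put $\psi_0=(\psi-\EE\psi)/2\in[-1,1]$. Its mean under mission $i$ is $Lr_i$. After observing the unit, draw $s$ from the probability density $\phi(s)\big(1+\psi_0s\mathbf 1_{|s|\le L}/L\big)$. Under mission $i$, the result has density $\phi(s)(1+r_is\mathbf 1_{|s|\le L})$. By Taylor's formula, its $L^1$ distance from the normalized density $e^{r_is}\phi(s)$ is at most $Cr_i^2+CLe^{-L}\le C\sigma$. The claim follows from \eqref{eq:blackwell} and the Lipschitz property of $g$.
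\end{proof}

We use these two lemmas in Step 3 of Algorithm~\ref{al:mark}. Each appended vector multiplies $\det M$ by $1+\|r\|_M^2\ge2$. Initially $\det M=\sigma^{2n}\ge e^{-L/5}$. As long as at most $L$ vectors have been appended, $M$ has trace at most $1$, and so $\det M\le1$. Hence fewer than $L/2$ vectors are appended on any path. There are at most $L$ epochs, and $q\le L$.

A path has at most $L\lceil1/\sigma\rceil$ light units and, by \eqref{eq:budget}, at most $L^2/\sigma+1$ other units. Each unit has $\sum s_w\le L^4+1$. Along every path, it follows that
\begin{equation}\label{eq:counts}
\sum h_w\le L^7/\sigma,\qquad \#\{\text{checkpoints}\}\le2L^{12}/\sigma .
\end{equation}

At an ordinary node, split $T_w=A_w+R_w$, where $A_wg(b)=\EE[g(b\circ\ell_w)\mathbf 1_{\rm quiet}]$. Both parts are positive and have norm at most $1$. The next lemma divides the reserve by the quiet parts, with a positive quotient and an exponentially small remainder.

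\begin{lemma}\label{lem:divide}
At an ordinary node $w$, the measurement fails to be quiet with probability at most $L^3h_w$ under each mission. If $w_1,\dots,w_t$ are consecutive ordinary nodes with reserve operator $B$, there are positive operators $S_0=B,S_1,\dots,S_t$ such that $S_k$ depends only on $w_1,\dots,w_k$ and
\begin{equation}\label{eq:divide}
\|A_{w_k}S_k-S_{k-1}\|\le2^{-L}h_{w_k},\qquad
\|A_{w_1}\cdots A_{w_k}S_k-B\|\le2^{-L}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{One node.} By Markov's inequality, $\bar P_w(\text{not quiet})\le L^2s_w+L\iota_w/\sigma\le L^2h_w\le1/2$. Since $P^i_w\le n\bar P_w$, the first claim follows.

Let $\EE'$ denote expectation conditional on a quiet measurement. Put
\[
\xi=\log\ell_w-\EE'\log\ell_w,\qquad
d_w=\bar P_w(\text{quiet})\exp(\EE'\log\ell_w),\qquad
z_w=\Gamma^\top M^{-1}\xi\in\RR^q .
\]
Then $\Gamma z_w=\xi$ and $\|z_w\|=\|\xi\|_M$. By homogeneity,
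\begin{equation}\label{eq:A}
A_wg(b)=\EE'g\big(b\circ d_w\circ e^{\Gamma z_w}\big).
\end{equation}
For a quiet measurement, $\|\log\ell_w-\zeta_w\|\le\|\zeta_w\|^2$, and so
\[
\|\log\ell_w\|_M\le\|\zeta_w\|_M+\|\zeta_w\|^2/\sigma\le2/L .
\]
Squaring the first inequality gives $\EE'\|\log\ell_w\|_M^2\le4h_w$. Since $q\le L$, we obtain
\begin{equation}\label{eq:z}
\EE'z_w=0,\qquad |z_w|\le1,\qquad \EE'|z_w|^2\le4Lh_w .
\end{equation}
Moreover, $d_{w,i}=P^i_w(\text{quiet})/\EE'e^{\xi_i}$ and $1\le\EE'e^{\xi_i}\le1+\EE'\xi_i^2\le1+8\iota_w$. Thus
\begin{equation}\label{eq:d}
1-L^4h_w\le d_{w,i}\le1 .
\end{equation}

\emph{Kernels.} Put $\phi_q(s)=\prod_{j\le q}\phi(s_j)$. Let $\omega(s)\in\RR^I$ be $e^{\Gamma s}$ with each coordinate divided by its mean under $\phi_q$. For a function $F$ on $\RR^q$, define
\[
[F]g(b)=\int g(b\circ\omega(s))F(s)\,ds .
\]
Then $B=[\phi_q]$, and $|F|\le\lambda\phi_q$ implies $\|[F]\|\le\lambda$. Define also
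\[
D_wg(b)=g(b\circ d_w),\qquad \Delta_wF(s)=F(s)-\EE'F(s-z_w).
\]
A change of variables in \eqref{eq:A} gives
\begin{equation}\label{eq:AF}
A_w[F]=D_w[F-\Delta_wF].
\end{equation}

We have $|\cosh(x+\mathrm{i}y)|\ge\cosh x\,|\cos y|$. Cauchy's estimate on circles of radius $1/2$ therefore gives $|\phi^{(k)}|\le2^{k+1}k!\,\phi\le(4k)^k\phi$ for $k\ge1$. Hence every partial derivative of $\phi_q$ of order $2\nu$ is bounded by $(8\nu)^{2\nu}\phi_q$. Also $\phi_q(s-z)\le e^{|z|}\phi_q(s)$. Since $z_w$ is centered,
\[
\Delta_wF(s)=-\EE'\int_0^1(1-\tau)\,(z_w^\top\nabla)^2F(s-\tau z_w)\,d\tau .
\]
Apply this formula $\nu\le L+1$ times and use \eqref{eq:z}. For any ordinary nodes $v_1,\dots,v_\nu$ with this reserve, repetitions allowed,
\begin{equation}\label{eq:product}
|\Delta_{v_1}\cdots\Delta_{v_\nu}\phi_q|\le\phi_q\prod_{j=1}^\nu\big(e(8\nu)^2\,4Lh_{v_j}\big)\le\phi_q\prod_{j=1}^\nu\big(L^4h_{v_j}\big).
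\end{equation}

\emph{Division.} Let $H_{\nu,k}$ be the sum of all monomials of degree $\nu$ in the commuting operators $\Delta_{w_1},\dots,\Delta_{w_k}$. Define
\[
F_k=\sum_{\nu=0}^LH_{\nu,k}\phi_q,\qquad S_k=(D_{w_1}\cdots D_{w_k})^{-1}[F_k].
\]
Step 4 of Algorithm~\ref{al:mark} ensures $\sum_kL^4h_{w_k}\le1/4$. By \eqref{eq:product}, $|H_{\nu,k}\phi_q|\le4^{-\nu}\phi_q$. Thus $F_k\ge\frac23\phi_q$, and $S_k$ is positive. By \eqref{eq:d}, $\|(D_{w_1}\cdots D_{w_k})^{-1}\|\le2$.

Summing the identity $H_{\nu,k}=H_{\nu,k-1}+\Delta_{w_k}H_{\nu-1,k}$ over $\nu$ gives
\[
F_k-\Delta_{w_k}F_k=F_{k-1}-\Delta_{w_k}H_{L,k}\phi_q .
\]
By \eqref{eq:AF} and \eqref{eq:product}, $\|A_{w_k}S_k-S_{k-1}\|\le2L^44^{-L}h_{w_k}\le2^{-L}h_{w_k}$. The second bound in \eqref{eq:divide} follows by telescoping.
\end{proof}

\begin{theorem}\label{thm:phase}
Let Assumption~\ref{as:sensor} and condition \eqref{eq:budget} hold on a finite tree with terminal functions in $\CC$. For every $b$, there is a policy with at most $L^{17}/\eps$ replannings whose cost is at most $V_{\rm root}(b)+\eps|b|$.
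\end{theorem}

The proof shows that an event-triggered policy that is given the reserve does as well as an unrestricted policy that is denied the withheld blocks. The initial reserve is so weak that it can then be taken away.

\begin{proof}
Let $V'_v$ be the optimal cost when the measurements in all withheld blocks are deleted. By Lemma~\ref{lem:skip},
\begin{equation}\label{eq:Vprime}
V'_{\rm root}(b)\le V_{\rm root}(b)+7L^3\sigma|b| .
\end{equation}
Write $\mathbf m(b)=|b|$ and $\eta=2^{-L}$. Assign to each node an error $\delta_w$. It equals $2\eta L^3h_w$ at an ordinary node, $\eta$ at a checkpoint outside the withheld blocks, the error $C\sigma$ of Lemma~\ref{lem:grow} at an exit, and $0$ otherwise. Let $e_v$ be the largest sum of these errors along a path strictly below $v$. By \eqref{eq:counts}, $e_{\rm root}\le CL\sigma$.

Let $v$ be an exit or a node outside the withheld blocks, and let $B_v$ be the reserve operator in force just after $v$. We prove, by induction from the leaves, that
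\begin{equation}\label{eq:key}
B_vW_v\le V'_v+e_v\mathbf m .
\end{equation}

(I) If $v$ is a leaf, then \eqref{eq:key} follows from \eqref{eq:blackwell}.

(II) Let $v$ be an entry. For each exit $w$ of a block entered from $v$, we have $W_v\le TW_w$, where $T$ is the operator of that block. Apply Lemma~\ref{lem:grow}, or \eqref{eq:blackwell} if no vector was appended. This gives
\[
B_vW_v\le B_wW_w+\delta_w\mathbf m\le V'_w+e_v\mathbf m .
\]
Since $V'_v$ is the minimum of $V'_w$ over these exits, \eqref{eq:key} follows.

(III) In the remaining case, put $B=B_v$. Consider a node $v'$ reached from $v$ through ordinary nodes $w_1,\dots,w_k=v'$, where $k=0$ means $v'=v$. Write $\Pi_{v'}=A_{w_1}\cdots A_{w_k}$, and let $S_{v'}=S_k$ be the operator of Lemma~\ref{lem:divide}. No child of $v'$ is withheld. For a child $w$ that is a checkpoint, put $A_w=0$, $R_w=T_w$, and $X_w=0$. Define recursively
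\[
X_{v'}=\min_{w\text{ child of }v'}\big(\Pi_{v'}R_wW_w+X_w\big).
\]
Then $0\le X_{v'}\le\Pi_{v'}\mathbf m\le\mathbf m$. Splitting the cost of a plan according to the first opportunity to replan shows that $X_v=W_v$. We claim that
\begin{equation}\label{eq:inner}
S_{v'}X_{v'}\le V'_{v'}+e_{v'}\mathbf m ,
\end{equation}
and prove it by a second induction from below.

Fix a child $w$ of $v'$. Since $S_{v'}$ is positive and the operators commute,
\[
S_{v'}X_{v'}\le R_w(\Pi_{v'}S_{v'})W_w+S_{v'}X_w .
\]
By \eqref{eq:divide} and \eqref{eq:key} at $w$, the first term is at most $R_w(V'_w+e_w\mathbf m)+\eta R_w\mathbf m$. If $w$ is a checkpoint, the second term vanishes. If $w$ is ordinary, then $R_w\mathbf m\le L^3h_w\mathbf m$, and \eqref{eq:divide} and \eqref{eq:inner} at $w$ give
\[
S_{v'}X_w\le A_wS_wX_w+\eta h_w\mathbf m\le A_w(V'_w+e_w\mathbf m)+\eta h_w\mathbf m .
\]
In both cases, $A_w+R_w=T_w$ and $T_w\mathbf m=\mathbf m$ yield
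\[
S_{v'}X_{v'}\le T_wV'_w+(e_w+\delta_w)\mathbf m .
\]
Taking the minimum over $w$ proves \eqref{eq:inner}. Its case $v'=v$ is \eqref{eq:key}.

The initial reserve multiplies each coordinate of $b$ by a random factor whose mean distance from $1$ is at most $C\sigma$. As $W_{\rm root}$ is $1$-Lipschitz, $W_{\rm root}\le B_{\rm root}W_{\rm root}+C\sigma\mathbf m$. With \eqref{eq:key} and \eqref{eq:Vprime}, this gives
\[
W_{\rm root}(b)\le V_{\rm root}(b)+CL^3\sigma|b|\le V_{\rm root}(b)+\tfrac{\eps}{2}|b| .
\]

It remains to count the replannings of an optimal event-triggered policy. Let $Y$ be the number of measurements at ordinary nodes that are not quiet. By Lemma~\ref{lem:divide} and \eqref{eq:counts}, their conditional probabilities sum to at most $L^{10}/\sigma$ along every path, under each mission. Hence the mean of $2^Y$ is at most $\exp(L^{10}/\sigma)$, and $Y>L^{12}/\sigma$ has probability at most $\sigma$. Stop replanning after $3L^{12}/\sigma\le L^{17}/\eps$ replannings. By \eqref{eq:counts}, this adds at most $\sigma|b|$ to the cost.
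\end{proof}

A policy with few replannings can still use many trajectories, because it may replan at any time and toward any plan. The next lemma removes both freedoms. It does not need \eqref{eq:budget}.

\begin{lemma}\label{lem:thin}
Let $U^k_v\in\CC$ be the optimal cost from $v$ with at most $k$ replannings. Let $0<\gamma\le1$ and $Z=1+(n/\gamma+2)^{n+1}$. For every $v$ and $b$, some policy with at most $k$ replannings and at most $Z^k$ trajectories has cost at most $U^k_v(b)+3k\gamma|b|$.
\end{lemma}

\begin{proof}
If $w$ lies below $v$, then $U^k_v\le U^k_w$, since a policy at $v$ can adopt the first plan of a policy at $w$ and ignore all measurements until it reaches $w$. Fix a $\gamma$-net of the probability simplex for $|\cdot|$, with at most $(n/\gamma+2)^n$ points.

We use induction on $k$; the case $k=0$ is immediate. Take a policy that attains $U^k_v(b)$, and let $v_0=v,v_1,\dots$ be the nodes of its first plan. For each net point $\beta$, the sequence $U^{k-1}_{v_t}(\beta)$ is nondecreasing in $t$ and lies in $[0,1]$. Partition the times into at most $1/\gamma+1$ intervals, on each of which it varies by at most $\gamma$.

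Suppose that the policy first replans at time $t$. Let $b'$ be the weight vector of that measurement history, so that $b'_i$ is $b_i$ times its probability under mission $i$. If $b'=0$, keep the plan. Otherwise round $b'/|b'|$ to a net point $\beta$. Keep the plan, ignoring the measurements, until the last time $t'$ of the interval of $\beta$ that contains $t$. Then switch to the policy given by the induction hypothesis for $v_{t'}$ and $\beta$. Its cost for $b'$ is at most
\[
|b'|\big(U^{k-1}_{v_{t'}}(\beta)+3(k-1)\gamma+\gamma\big)\le U^{k-1}_{v_t}(b')+3k\gamma|b'| .
\]
The original policy pays at least $U^{k-1}_{v_t}(b')$ on this history, and the numbers $|b'|$ sum to at most $|b|$. The new policy uses at most $1+(Z-1)Z^{k-1}\le Z^k$ trajectories.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:cost} and~\ref{as:sensor} hold, let $0<\eps\le1/2$, and put
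\[
K=\frac{C\,\big(m\log(2m/\eps)\big)^{C}}{\eps}
\]
for a sufficiently large absolute constant $C$. For every policy, there is another policy that replans at most $K$ times, uses at most $e^K$ trajectories, and has an expected cost that is larger by at most $\eps$. All of its trajectories are trajectories of the first policy.
\end{theorem}

The idea is that once much information has arrived, one mission can be ruled out. This happens at most $m$ times, and Theorem~\ref{thm:phase} applies in between.

\begin{proof}
Keep only the trajectories of the given policy. Put $\eps'=\eps/(4m)$, and let $K_0$ be the bound of Theorem~\ref{thm:phase} for $m+1$ missions and accuracy $\eps'$, rounded up. We show by induction on $n$ that, from any node $v$ and for any $b$ supported on $n$ missions, some policy with at most $(n-1)(K_0+1)$ replannings has cost at most $V_v(b)+2(n-1)\eps'|b|$. For $n=1$, a single plan is optimal.

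Let $n\ge2$. Cut each path from $v$ at the first node where its total information reaches $\Lambda=2n^2\log(n/\eps')$, and give each cut node $w$ the terminal function $V_w$. The cut tree satisfies \eqref{eq:budget}, because $\iota_w\le n^2$. Run the policy of Theorem~\ref{thm:phase} on it with accuracy $\eps'$.

For $i<j$, put $\rho^{ij}_w=\EE\sqrt{\ell_{w,i}\ell_{w,j}}$. Since $(\sqrt{\ell_{w,i}}+\sqrt{\ell_{w,j}})^2\le2n$,
\[
\sum_{i<j}(1-\rho^{ij}_w)\ge\frac1{4n}\sum_{i<j}\EE(\ell_{w,i}-\ell_{w,j})^2=\frac{\iota_w}4 .
\]
On the path to a cut node, some pair therefore has $\prod\rho^{ij}_w\le e^{-\Lambda/(2n^2)}=\eps'/n$.

Let $b^y$ be the weight vector of a complete measurement history $y$ in the cut tree. For a fixed pair, summing over one measurement at a time gives
\[
\sum_y\frac{\sqrt{b^y_ib^y_j}}{\prod\rho^{ij}_w}\le\sqrt{b_ib_j},
\]
where the product runs along the path of $y$ and terms with zero numerator are omitted. Consequently,
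\[
\sum_{y\text{ ending at a cut node}}\min_ib^y_i\le\frac{\eps'}n\sum_{i<j}\sqrt{b_ib_j}\le\eps'|b| .
\]
At a cut node, set the smallest of the $n$ coordinates of $b^y$ to zero and replan to the policy given by the induction hypothesis. This does not increase $V_w$, and the discarded mission contributes at most $\min_ib^y_i$ to the cost. The induction is complete.

We have obtained a loss of at most $\eps/2$ with $k=m(K_0+1)$ replannings. Lemma~\ref{lem:thin} with $\gamma=\eps/(6k)$ adds at most $\eps/2$. Since $\log Z\le Cm\log(2m/\eps)$, both $k$ and $k\log Z$ are at most $K$.
\end{proof}

\begin{remark}
The conditional independence in Assumption~\ref{as:sensor} cannot be dropped. Take two equally likely missions. Let the first measurement name one of $D$ inputs uniformly at random, and let the second reveal $\theta$ only if the named input is applied. The last input must guess $\theta$, at cost $1$ for an error. The optimal cost is $0$, but a loss of at most $1/4$ requires at least $D/2$ trajectories.
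\end{remark}

\section{Reduced Multi-horizon Inputs for a Single Abort}\label{sec:abort}
For the model of \cite{tao}, the monotonicity behind Lemma~\ref{lem:thin} gives a tree that does not depend on the system, with a multiplicative guarantee. A multi-horizon input consists of a primary trajectory $\mathbf U^0$ and, for each $i\ge1$ and $r=1,\dots,N-1$, a trajectory $\mathbf U^{i,r}$ that agrees with $\mathbf U^0$ except in its last $r$ inputs. The objective is $\sum_i\alpha^i\mathbf J^i$, where
\[
\mathbf J^0=J^0(\mathbf U^0),\qquad \mathbf J^i=\frac1{N-1}\sum_{r=1}^{N-1}J^i(\mathbf U^{i,r}).
\]
Given $0<\eps\le1$, put $r_0=N$ and $r_j=\lceil(r_{j-1}-1)/(1+\eps)\rceil$, stopping at $r_q=1$. Call a multi-horizon input \emph{reduced} if
\[
\mathbf U^{i,r}=\mathbf U^{i,r_j}\qquad\text{whenever } r_j\le r<r_{j-1}.
\]
After an abort, the vehicle thus stays on the primary trajectory until the next grid point. The reduced problem is the original one with only the horizons $r_j$, weighted by $(r_{j-1}-r_j)/(N-1)$.

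\begin{theorem}\label{thm:abort}
Let the system and constraints be arbitrary, and let the costs $J^i$ be nonnegative.
\begin{enumerate}
\item[(a)] A reduced input has $q\le1+\log N/\log(1+\eps)$ virtual horizons per alternative and at most $m(N/\eps+q)$ virtual inputs in total. For every multi-horizon input, there is a reduced one with the same primary trajectory in which each $\mathbf J^i$ is at most $1+\eps$ times as large.
\item[(b)] If $1/N\le\eps\le1/100$, there is an instance in which the trajectories of every multi-horizon input within a factor $1+\eps$ of the optimum form a tree with at least $c\,mN/\eps$ edges.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The counts follow from $r_j-1\le(r_{j-1}-1)/(1+\eps)$. Fix $i$, and put $g(r)=\min_{r'\le r}J^i(\mathbf U^{i,r'})$. A trajectory that attains $g(r_j)$ differs from $\mathbf U^0$ only in its last $r_j$ inputs, so we may use it as the new $\mathbf U^{i,r_j}$. It suffices to prove that
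\[
\sum_{j=1}^q(r_{j-1}-r_j)\,g(r_j)\le(1+\eps)\sum_{r=1}^{N-1}g(r).
\]
The function $g$ is nonnegative and nonincreasing, so it is a nonnegative combination of indicators $\mathbf 1_{r\le s}$. For such an indicator with $r_j\le s<r_{j-1}$, the left side equals $r_{j-1}-1\le(1+\eps)r_j\le(1+\eps)s$.

(b) Take the inputs $0,\dots,m$ and equal weights. Let $J^0$ be $0$ on the zero sequence and $2(m+1)$ elsewhere, which forces $\mathbf U^0=0$. For $i\ge1$, let $J^i=t/N$ if the first nonzero input is $\mathbf u_t=i$, and let $J^i=1$ otherwise. Each $\mathbf J^i$ with $i\ge1$ has optimal value $1/2$.

Suppose that the horizons of mission $i$ leave $\mathbf U^0$ with input $i$ at $d_i$ different times $t\le N/2$. Put $D=\lceil8\eps N\rceil\le9\eps N$. At most $(d_i+1)D$ abort times up to $N/2$ have excess cost below $D/N$. If $d_i+1\le1/(40\eps)$, then at least $N/4$ abort times have excess at least $8\eps$, and so $\mathbf J^i\ge1/2+2\eps$. This can happen for at most a quarter of the alternatives. Hence $\sum_id_i\ge cm/\eps$, and each of these departures contributes at least $N/2$ edges of its own.
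\end{proof}

For example, about $10N$ virtual inputs per alternative guarantee a loss of at most $10\%$ at any horizon, and they do so for all weight vectors at once.

\section{Illustrative Examples}\label{sec:examples}
Two examples show that the dependence on $\eps$ in Theorem~\ref{thm:main} is nearly optimal and that the dependence on $m$ cannot be removed. The first uses a single integrator with a quadratic distance cost. It is a discrete counterpart of the logarithmic quantization rate of Brownian motion \cite{luschgy}.

\begin{theorem}\label{thm:lower}
The following hold for instances that satisfy Assumptions~\ref{as:cost} and~\ref{as:sensor} and whose sensor does not depend on the inputs.
\begin{enumerate}
\item[(a)] For every sufficiently small $\eps$, there is a single integrator with two destinations for which every policy within $\eps$ of the optimum needs at least $c/\eps$ replannings and at least $e^{c/\eps}$ trajectories.
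\item[(b)] For every sufficiently large $m$, there is an instance for which every policy within $1/8$ of the optimum needs at least $cm$ replannings and at least $e^{cm}$ trajectories.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $x_{k+1}=x_k+u_k$, with $x_0=1/2$, $x_k\in[0,1]$, and $u_k\in[-1,1]$. Let $\theta$ be uniform on $\{0,1\}$, and put $J^i=\frac1N\sum_{k=1}^N(x_k-i)^2$. Set $\gamma=1/(8\sqrt N)$, and let $y_k\in\{-1,1\}$ equal $2\theta-1$ with probability $(1+\gamma)/2$. Choose the largest $N$ with $\eps\le10^{-4}\gamma^2$, so that $N\ge c/\eps$.

Let $\pi_k$ be the probability of $\theta=1$ given $y_1,\dots,y_k$. The optimal policy takes $x_{k+1}=\pi_k$, and any policy has excess cost $\frac1N\sum_{k=0}^{N-1}\EE(x_{k+1}-\pi_k)^2$. With $z=2\pi_{k-1}-1$, Bayes' rule gives
\[
\pi_k-\pi_{k-1}=\frac{\gamma y_k(1-z^2)}{2(1+\gamma zy_k)} .
\]
These martingale increments have size at most $\gamma$. By Doob's inequality, all $\pi_k$ lie in $[1/4,3/4]$ with probability at least $3/4$. On this event, $y_k(\pi_k-\pi_{k-1})\ge\gamma/4$ for every $k$.

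Take a policy with excess at most $\eps$. By Markov's inequality, with probability at least $3/4$, at most $0.03N$ indices have $|x_{k+1}-\pi_k|\ge\gamma/8$. Thus, with probability at least $1/2$, the input $u_k$ has the sign of $y_k$ for at least $0.9(N-1)$ of the indices $1\le k\le N-1$.

A sign chosen before $y_k$ is seen agrees with $y_k$ with conditional probability at most $0.6$. By the Azuma--Hoeffding inequality, such signs achieve $0.7(N-1)$ agreements with probability at most $e^{-0.02(N-1)}$. Applying this to each fixed trajectory shows that the policy uses at least $\frac12e^{0.02(N-1)}$ trajectories. Now apply it to the sign of $u_k$ in the plan held just before $y_k$. The applied input differs from the planned one only if the policy replans after $y_k$. Hence the policy replans at least $0.2(N-1)$ times with positive probability.

(b) Put $r=\lfloor(m+1)/2\rfloor$ and $N=r+1$, and take inputs in $\{0,1\}$. Let $\theta$ be uniform on the missions $(k,a)$ with $1\le k\le r$ and $a\in\{0,1\}$. Mission $(k,a)$ costs $1$ if $u_k\ne a$ and $0$ otherwise. Under this mission, $y_k=a$ and all other measurements are fair coins. Each measurement thus rules out one destination of a pair.

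The sequence $(y_1,\dots,y_r)$ is uniform and independent of the index of the true pair. The cost of a policy is therefore the expected fraction of indices with $u_k\ne y_k$, and the optimum is $0$. If the cost is at most $1/8$, then this fraction is at most $1/4$ with probability at least $1/2$. For a fixed trajectory, that event has probability at most $e^{-r/8}$, so at least $\frac12e^{r/8}$ trajectories are needed. The planned input differs from $y_k$ at $r/2$ indices on average, and each replanning corrects at most one of them. At least $3r/8$ replannings are needed.
\end{proof}

\section{Conclusion}
For deterministic dynamics, costs in $[0,1]$, and conditionally independent finite-valued measurements of a fixed hidden mission, the number of trajectories in a near-optimal backup plan can be bounded in terms of the number of missions and the accuracy alone. For a fixed number of missions, the worst-case number of replannings and the logarithm of the worst-case number of trajectories are both of order $1/\eps$, up to logarithmic factors. A single announced abort is much cheaper, and an explicit tree of size linear in the horizon suffices.

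Theorem~\ref{thm:main} is an existence result with large constants. It gives neither an efficient method for finding the tree nor the optimal power of $m$. All results concern the finite-horizon planning problem, and we make no claim about the stability of a receding-horizon implementation.

\end{document}
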